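# Constant-Factor Optimal Noise for Pure Indistinguishability through a Dirichlet Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-Specific Indistinguishability (DSI) adds noise that hides $m$ given output differences $z_1,\dots,z_m$, and its best Gaussian noise is known. This paper asks for the best noise of *any* shape under *pure* indistinguishability, which no Gaussian provides. For budgets $\epsilon_i<1$, we prove that the least mean squared error lies between $\lambda/73$ and $16\lambda$. Here $\lambda$ is the first Dirichlet eigenvalue of the polytope $\{\xi:|\langle z_i,\xi\rangle|<\epsilon_i\text{ for all }i\}$. We give a sampler, polynomial-time in the real-arithmetic model, that meets the budgets exactly and has error $O(\lambda)$.

The same bounds govern all pure differentially private mechanisms for linear queries on databases of unbounded size. This improves the known $O(\log^2d)$ approximation ratio to a constant. The lower bound persists, with a smaller constant, for $\delta_i\le\epsilon_i/(10m^2)$. As a consequence, the optimal mean squared error for the prefix sums of $n$ bits is $\Theta(\epsilon^{-2}\log^3n)$ when $n^{-1/2}\le\epsilon\le1/4$ and $\delta\le1/n$.

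## 1. Introduction

Many guarantees in trustworthy machine learning reduce to one design problem: given a list of vectors, find the smallest noise whose distribution barely changes when it is shifted by any of them. Three examples follow.

**Differential Trust**: Xiao, Yang & Suh (2025) compare a trained model $\mathcal F(\mathsf U)$ with reference models $\mathcal F(\mathsf R_i)$ that omit a sample, a data source or an artist. The vectors are the differences $z_i=\mathcal F(\mathsf R_i)-\mathcal F(\mathsf U)$, each with its own budget.

**Linear Queries**: A database holds $a_i$ records of type $i$, and $\sum_ia_iz_i$ is to be released under Differential Privacy (DP) (Dwork et al., 2006). Hardt & Talwar (2010) asked for an efficient mechanism that is nearly optimal for every such workload.

**Continual Counting**: All running sums of a stream are released (Dwork et al., 2010; Chan et al., 2011). The vectors are the indicators of the suffixes of the time axis.

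### 1.1. Pure Indistinguishability

We keep the objective of Xiao et al., the expected squared norm, and allow an arbitrary noise distribution.

**Definition 1.1** (DSI Noise)**.** Given $z_1,\dots,z_m\in\mathbb R^d$, budgets $\epsilon_i\in(0,1)$ and $\delta_i\ge0$, a random vector $X$ is an $(\epsilon_{[1:m]},\delta_{[1:m]})$-DSI noise if, for every $i$, both signs and every Borel set $E$,

$$\Pr(X\pm z_i\in E)\le e^{\epsilon_i}\Pr(X\in E)+\delta_i.\tag{1}$$

It is *pure* if all $\delta_i=0$. We write $\mathrm{OPT}$ for the infimum of $\mathbb E\|X\|^2$ over pure DSI noises.

Projecting onto the span of the $z_i$ preserves (1) and does not increase the error. We therefore assume that they span $\mathbb R^d$, so $d\le m$.

If the list depends on the input, (1) compares the target with references that receive the *same* noise, and it is not a confidentiality guarantee. If the list is fixed in advance and covers all adjacent inputs, (1) is DP.

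For Gaussian noise, Xiao et al. reduce the design problem to

$$\Gamma=\min\{\operatorname{Tr}\Sigma:\ z_i^T\Sigma^{-1}z_i\le\epsilon_i^2\ \text{ for all }i\}.\tag{2}$$

A Gaussian is never pure. For pure noise, the best general results known to us determine OPT within a factor $O(\log^2d)$ (Bhaskara et al., 2012).

### 1.2. From a Covariance Program to an Eigenvalue

A smooth density $f$ is pure if its score $\nabla\log f$ has inner product at most $\epsilon_i$ with $\pm z_i$ everywhere. This suggests the following object.

**Definition 1.2** (Score Polytope)**.** Let $\|\xi\|_\Omega=\max_i|\langle z_i,\xi\rangle|/\epsilon_i$ and $\Omega=\{\xi:\|\xi\|_\Omega<1\}$. Its first Dirichlet eigenvalue is

$$\lambda=\lambda(\Omega)=\min\Big\{\int\|\nabla w\|^2:\ w\in H^1(\mathbb R^d),\ \int w^2=1,\ w=0\text{ outside }\Omega\Big\}.\tag{3}$$

**Theorem 1.3** (Optimal Pure Noise)**.** *For all shifts and all budgets $\epsilon_i\in(0,1)$,*

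$$\lambda/73\ \le\ \mathrm{OPT}\ \le\ 16\lambda .$$

The theorem exchanges the roles of a random vector and its score. OPT asks for a vector of small variance whose score stays in $\Omega$. The eigenvalue asks for a vector that stays in $\Omega$ and whose score has small variance.

### 1.3. Contribution and Paper Organization

1. **An Explicit Noise**: We build a pure noise from the Laplace transform of the squared ground state of $\Omega$ (Lemma 3.1).

2. **A Matching Lower Bound**: We turn the smoothed score of any noise into a distribution with small Fisher information (Lemma 3.2). The argument uses no packing or volume estimate, and it tolerates $\delta_i\le\epsilon_i/(10m^2)$ (Theorem 3.3).

3. **A Polynomial-Time Mechanism**: Algorithm 1 samples an exactly pure noise with error $O(\mathrm{OPT})$ in the real-arithmetic model (Theorem 3.4).

4. **Applications**: Section 4 gives a constant-factor approximation for pure DP linear queries on unbounded databases, tight mean squared error for prefix sums in the range stated above, and a reverse Faber–Krahn inequality for symmetric convex bodies.

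Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2. Preliminaries

**Ground State**: The minimum in (3) is attained by a unique nonnegative function $g$. It is even, is positive in $\Omega$, and satisfies $-\Delta g=\lambda g$ there. Also $\lambda(t\Omega)=\lambda/t^2$.

**Fisher Information**: If $\Xi$ has density $w^2$ with $0\le w\in H^1(\mathbb R^d)$, its Fisher matrix is $J(\Xi)=4\int\nabla w\nabla w^T$. A standard criterion says that $\Xi$ has such a density with $J(\Xi)\preceq Q$ if and only if

$$\big(\mathbb E\,\partial_vh(\Xi)\big)^2\le v^TQv\cdot\mathbb E\,h(\Xi)^2\quad\text{for all }v\in\mathbb R^d,\ h\in C_c^\infty.\tag{4}$$

The Cramér–Rao inequality states that $\operatorname{Cov}(\Xi)^{-1}\preceq J(\Xi)$.

**Lemma 2.1** (Brascamp & Lieb, 1976)**.** *If $X$ has density proportional to $e^{-V}$, with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\succ0$, then $\operatorname{Cov}(X)\preceq\mathbb E[(\nabla^2V(X))^{-1}]$.*

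**Lemma 2.2** (Gaussian Smoothing; see Guo et al., 2011; Eldan, 2013)**.** *Let $X$ have covariance $I$, and let $G$ be an independent standard Gaussian. Let $p_s$ be the density of $Y_s=X+\sqrt sG$, and put $D_s(y)=\operatorname{Cov}(X\mid Y_s=y)/s$. Then*

$$-s\nabla\log p_s(y)=\sqrt s\,\mathbb E[G\mid Y_s=y],\qquad -s\nabla^2\log p_s=I-D_s,\qquad\int_0^\infty\mathbb E\,D_s(Y_s)^2\,ds\preceq I.$$

The first two identities follow by differentiation. The third is the Itô isometry for the posterior mean of $X$. In the time $t=1/s$, that mean is a martingale whose diffusion matrix is the posterior covariance.

**Additional Notations**: $\|\cdot\|$ is the Euclidean norm, $B_2$ is its open unit ball, and $\rho=\max_i\|z_i\|/\epsilon_i$. The letters $c,C$ denote positive absolute constants.

## 3. Optimal Pure Mechanism and Properties

The upper bound in Theorem 1.3 comes from a closed formula. Define

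$$M(x)=\int_\Omega g(\xi)^2e^{\langle x,\xi\rangle}\,d\xi,\qquad f(x)\propto M(x)^{-2}.\tag{5}$$

**Lemma 3.1** (Ground-State Noise)**.** *The density $f$ is log-concave, $\nabla\log f\in2\Omega$ everywhere, and $\int\|x\|^2f\le4\lambda$. Hence, if $X\sim f$, then $2X$ is a pure DSI noise with error at most $16\lambda$.*

For the lower bound we need a smooth distribution on a multiple of $\Omega$. The score of a pure noise has the right support, but it may be singular. The score of Laplace noise, for example, lies on the vertices of a cube.

Smoothing the noise helps, but the score may still fail to move in some random directions. We therefore add independent copies with geometrically decreasing weights. Each copy absorbs most of the displacement that the earlier ones could not.

**Lemma 3.2** (Exchanging a Vector and Its Score)**.** *Let $X$ be any random vector with covariance $Q\succ0$, and let $p_s$ be the density of $Y_s=X+\sqrt s\,Q^{1/2}G$. Draw $s$ uniformly from $[8,16]$, independently of $X$ and $G$, and set $S=-s\nabla\log p_s(Y_s)$. If $S_1,S_2,\dots$ are independent copies of $S$, then*

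$$\Xi=\sum_{k\ge1}2^{-k}S_k\quad\text{satisfies}\quad J(\Xi)\preceq Q.$$

Since $\Xi$ is a convex combination, it stays in every closed convex set that contains the values of $S$. This gives the lower bound in Theorem 1.3.

**Theorem 3.3** (Lower Bound)**.** *Let all $\epsilon_i\in(0,1)$. Every pure DSI noise has $\mathbb E\|X\|^2\ge\lambda/73$. Every DSI noise with $\delta_i\le\epsilon_i/(10m^2)$ for all $i$ has $\mathbb E\|X\|^2\ge c\lambda$.*

The noise need not have a density. Only the shifts $\pm z_i$ are assumed to be hidden.

### 3.1. Algorithm for Near-Optimal Pure Noise

The density $g^2$ is the limiting law of the midpoint of a long Brownian path confined to $\Omega$. After time is discretized, $M(x)$ becomes a log-concave integral. Approximate sampling would ordinarily destroy purity, and line 4 below restores it.

---

**Algorithm 1** Ground-State Mechanism (parameters are set in Appendix B.4)

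**Input:** shifts $z_{[1:m]}$ and budgets $\epsilon_{[1:m]}$.

1. Restrict to the span of the shifts, rescale so that $\rho=1$, and intersect $\Omega$ with $(-\sqrt d,\sqrt d)^d$.
2. Whenever $M(x)$ is needed, estimate it by integrating over discretized Brownian paths in $\Omega$, and store the estimate.
3. Run a grid Metropolis walk with weights $M^{-2}$ to obtain a point $X$.
4. With probability $1-\beta$, add narrow Laplace noise to $X$. Otherwise replace $X$ by wide Laplace noise.
5. Multiply $X$ by 3 and undo the rescaling.

**Output:** $X$.

---

**Theorem 3.4** (Efficient Mechanism)**.** *Assume exact real arithmetic and exact uniform and exponential random variables. For budgets in $(0,1)$, Algorithm 1 runs in time polynomial in $m$ and the ambient dimension. Its output is a pure DSI noise with $\mathbb E\|X\|^2\le C\cdot\mathrm{OPT}$.*

The guarantee is over all the randomness of the algorithm, including runs in which an integral is estimated badly.

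### 3.2. Interpretation and Properties

**(i) Groups**: The noise $2X$ of Lemma 3.1 and the output of Algorithm 1 have scores in $\overline\Omega$. They therefore hide every real combination $\sum_ia_iz_i$ with budget $\sum_i|a_i|\epsilon_i$.

**(ii) Other Quadratic Losses**: For a loss $x^THx$ with $H\succ0$, apply the results to the shifts $H^{1/2}z_i$.

**(iii) Price of Purity**: The eigenvalue also compares pure noise with the Gaussian program (2).

**Corollary 3.5.** *We have $\Gamma/4\le\lambda\le C\,\Gamma\log(2m)$. Up to constants, orthogonal shifts attain the first bound and prefix sums attain the second.*

## 4. Applications

### 4.1. Linear Queries

Let $Z$ be the matrix with columns $z_i$. A mechanism $\mathcal M$ on histograms $a\in\mathbb N^m$ is $\epsilon_{[1:m]}$-DP if changing $a_i$ by one changes every output probability by a factor of at most $e^{\epsilon_i}$. Its error is $\sup_a\mathbb E\|\mathcal M(a)-Za\|^2$.

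**Theorem 4.1.** *For budgets in $(0,1)$, the optimal error over all $\epsilon_{[1:m]}$-DP mechanisms on $\mathbb N^m$ lies in $[\lambda/73,\,16\lambda]$. Adding the output of Algorithm 1 to $Za$ is within an absolute constant factor of this optimum.*

The competing mechanisms may be biased, non-additive and computationally unbounded.

### 4.2. Continual Counting

For prefix sums, Brownian motion confined to $\Omega$ is a discretized Brownian sheet confined to an interval. Talagrand's small-ball theorem then bounds $\lambda$ from below.

**Corollary 4.2.** *Let $n$ be sufficiently large, $n^{-1/2}\le\epsilon\le1/4$ and $0\le\delta\le1/n$. For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ on $\{0,1\}^n$, some input $x$ satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E\Big(\mathcal M(x)_t-\sum_{j\le t}x_j\Big)^2\ \ge\ c\,\frac{\log^3n}{\epsilon^2}.$$

The binary tree mechanism attains this order online with $\delta=0$ (Dwork et al., 2010; Chan et al., 2011). The lower bound holds even offline.

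### 4.3. A Reverse Faber–Krahn Inequality

The Faber–Krahn inequality gives $\lambda(L)\operatorname{vol}(L)^{2/d}\ge cd$ for every convex body $L$. Naor (2024) conjectured a converse for symmetric bodies in a suitable position. It follows from Lemma 3.2 and the slicing theorem of Klartag & Lehec (2025).

**Corollary 4.3.** *Every origin-symmetric convex body in $\mathbb R^d$ has a volume-preserving linear image $L$ with $\lambda(L)\operatorname{vol}(L)^{2/d}\le Cd$.*

## 5. Conclusion

For squared error and budgets below one, a single eigenvalue determines the cost of pure indistinguishability up to a constant, and that cost is attainable in polynomial time. We have not optimized the constants or the running time, and Algorithm 1 is not practical as stated. Large budgets, non-quadratic losses and general workloads on databases of bounded size are not covered.

## A. Related Works

### A.1. DSI and the Geometry of Privacy

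The finite-reference problem with individual budgets, and the program (2), are taken from Xiao et al. (2025).

For pure DP, Hardt & Talwar (2010) obtained an $O(\log^3d)$ approximation to the squared error, assuming the hyperplane conjecture. Bhaskara et al. (2012) obtained $O(\log^2d)$ unconditionally. They also showed that additive noise suffices, and Lemma C.1 is a version of that reduction. Nikolov et al. (2013) gave polylogarithmic approximations for approximate DP and for small databases.

For prefix sums, Henzinger et al. (2023) proved a mean squared error lower bound of order $\log^2n$. Bairaktari & Larsen (2026) study optimality of the binary tree mechanism for the maximum error. Corollaries 4.2 and 4.3 concern actively studied questions and may have other recent proofs unknown to us.

### A.2. Sources of the Techniques

That a squared ground state minimizes Fisher information is classical (Bickel, 1981). Farokhi & Sandberg (2019) and Alghamdi et al. (2023) use such densities as the noise itself. Here the ground state lives in the space of scores instead.

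Lemma 2.2 is a basic tool of stochastic localization. Passing an unabsorbed displacement on to later Gaussian variables resembles the approximate integration by parts of Hairer & Mattingly (2006). Repairing an approximate sampler by smoothing or mixing has precedents in Mangoubi & Vishnoi (2022) and Lin et al. (2025).

## B. Deferred Proofs for Section 3

### B.1. Proof of Lemma 3.1

Let $\nu_x$ be the law on $\Omega$ with density $g^2e^{\langle x,\xi\rangle}/M(x)$, and let $V=2\log M$. Then $\nabla V(x)$ is twice the mean of $\nu_x$, so it lies in $2\Omega$. Moreover $\nabla^2V(x)=2\operatorname{Cov}(\nu_x)\succ0$. The function $V$ is even and grows at least linearly. Thus $f$ is a centered log-concave density with finite moments.

Put $w(\xi)=e^{\langle x,\xi\rangle/2}$. Testing $-\Delta g=\lambda g$ against $gw^2$ gives

$$\int\|\nabla(gw)\|^2=\lambda\int g^2w^2+\int g^2\|\nabla w\|^2=\Big(\lambda+\frac{\|x\|^2}4\Big)M(x).$$

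Hence $\operatorname{Tr}J(\nu_x)=4\lambda+\|x\|^2$ for *every* $x$. For $X\sim f$, Lemma 2.1 and the Cramér–Rao inequality give

$$\mathbb E\|X\|^2\le\tfrac12\mathbb E\operatorname{Tr}\big[\operatorname{Cov}(\nu_X)^{-1}\big]\le\tfrac12\mathbb E\operatorname{Tr}J(\nu_X)=2\lambda+\tfrac12\mathbb E\|X\|^2.$$

So $\mathbb E\|X\|^2\le4\lambda$. The score of $2X$ lies in $\Omega$, and integrating it along $z_i$ proves (1) with $\delta_i=0$. ∎

### B.2. Proof of Lemma 3.2

Replacing $X$ by $Q^{-1/2}X$ replaces $S$ by $Q^{1/2}S$. We may therefore assume $Q=I$.

Let $(s_k,X_k,G_k)$ be the independent variables that define $S_k$, and put $D_k=D_{s_k}(X_k+\sqrt{s_k}G_k)$. The symmetric matrices $D_k$ are independent. By Lemma 2.2,

$$\mathbb E\|S_k\|^2\le16d,\qquad\frac{\partial S_k}{\partial G_k}=\sqrt{s_k}\,(I-D_k),\qquad\mathbb ED_k^2\preceq I/8 .$$

In particular, the series defining $\Xi$ converges almost surely and in $L^2$.

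Fix $v$, and set $u_1=v$ and $u_{k+1}=D_ku_k$. The vector $u_k$ depends only on the first $k-1$ triples. Therefore

$$\mathbb E\|u_k\|^2\le8^{1-k}\|v\|^2.\tag{6}$$

Let $h\in C_c^\infty$. Condition on everything except $G_k$ and apply Gaussian integration by parts in the direction $u_k$. This is valid because $h(\Xi)$ is bounded and smooth in $G_k$, and $D_k$ is square integrable. We obtain

$$\mathbb E\Big[h(\Xi)\,\frac{2^k}{\sqrt{s_k}}\langle u_k,G_k\rangle\Big]=\mathbb E\langle\nabla h(\Xi),(I-D_k)u_k\rangle=\mathbb E\langle\nabla h(\Xi),u_k-u_{k+1}\rangle.\tag{7}$$

The terms of $W=\sum_k2^ks_k^{-1/2}\langle u_k,G_k\rangle$ are martingale differences. By (6) and $s_k\ge8$,

$$\mathbb EW^2\le\sum_{k\ge1}4^k\cdot\frac18\cdot8^{1-k}\|v\|^2=\|v\|^2.$$

Now sum (7) over $k$. The right side telescopes, and $u_k\to0$ in $L^2$, so $\mathbb E\,\partial_vh(\Xi)=\mathbb E[h(\Xi)W]$. Cauchy–Schwarz gives (4) with $Q=I$. ∎

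### B.3. Proof of Theorem 3.3

We may assume that $X$ has a finite covariance $Q$. It suffices to bound $\operatorname{Tr}Q$ from below.

**Pure Noise.** The likelihood ratio $\ell$ of $X+z_i$ to $X$ has mean one and lies in $[e^{-\epsilon_i},e^{\epsilon_i}]$. Its variance is therefore at most $(e^{\epsilon_i}-1)(1-e^{-\epsilon_i})\le1.1\epsilon_i^2$. For every $u$,

$$\langle u,z_i\rangle^2=\big(\mathbb E[(\ell(X)-1)\langle u,X-\mathbb EX\rangle]\big)^2\le1.1\epsilon_i^2\,u^TQu .$$

Since the $z_i$ span $\mathbb R^d$, this gives $Q\succ0$ and $z_i^TQ^{-1}z_i\le1.1\epsilon_i^2$.

Use the notation of Lemma 3.2. The function $\log p_s(y)+y^TQ^{-1}y/(2s)$ is convex, being a log-Laplace transform. Its tangent inequality gives

$$\pm s\langle\nabla\log p_s(y),z_i\rangle\le s\log\frac{p_s(y\pm z_i)}{p_s(y)}+\frac12z_i^TQ^{-1}z_i .\tag{8}$$

Adding independent noise preserves (1), and $p_s$ is continuous. The logarithm in (8) is thus at most $\epsilon_i$ everywhere, so $|\langle S,z_i\rangle|\le17\epsilon_i$.

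Consequently $\Xi\in17\overline\Omega$. Using the square root of its density in (3), we obtain

$$\lambda/17^2\le\tfrac14\operatorname{Tr}J(\Xi)\le\tfrac14\operatorname{Tr}Q .$$

Since $17^2/4<73$, the first claim follows. With Lemma 3.1, this proves Theorem 1.3.

**A Cutoff Bound.** For the second claim we use the implication

$$J(\Xi)\preceq Q\ \text{ and }\ \mathbb E\|\Xi\|_\Omega\le r\quad\Longrightarrow\quad\lambda\le16\,(r^2\operatorname{Tr}Q+\rho^2).\tag{9}$$

To prove it, let $w^2$ be the density of $\Xi$. Let $\chi$ be the function $2-\|\xi\|_\Omega/(2r)$, clipped to $[0,1]$. Then $\chi w$ vanishes outside $4r\Omega$, and $\int\chi^2w^2\ge1/2$ by Markov's inequality. Since $\|\nabla\chi\|\le\rho/(2r)$,

$$\int\|\nabla(\chi w)\|^2\le\frac{\operatorname{Tr}Q}2+\frac{\rho^2}{2r^2}.$$

Now (3) gives (9).

**Small $\delta_i$.** By (1), the total variation distance between $X$ and $X+z_i$ is at most

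$$\frac{e^{\epsilon_i}-1+2\delta_i}{e^{\epsilon_i}+1}\le0.6\,\epsilon_i .$$

With $k=\lfloor1/\epsilon_i\rfloor\ge1/(2\epsilon_i)$, the distance between $X$ and $X+kz_i$ is at most $0.6$. Apply Chebyshev's inequality to the midpoint test in a direction $u$. It gives $0.4\,k^2\langle u,z_i\rangle^2\le8u^TQu$. Hence

$$Q\succ0,\qquad z_i^TQ^{-1}z_i\le80\epsilon_i^2,\qquad\rho^2\le80\operatorname{Tr}Q.$$

Fix $s$, $i$ and a sign, and let $E=\{y:p_s(y\pm z_i)>e^{2\epsilon_i}p_s(y)\}$. By (1),

$$e^{2\epsilon_i}\Pr(Y_s\in E)\le e^{\epsilon_i}\Pr(Y_s\in E)+\delta_i,$$

so $\Pr(Y_s\in E)\le\delta_i/\epsilon_i$. The union of these $2m$ events has probability at most $1/(5m)$. Outside the union, (8) gives $\|S\|_\Omega\le32+40=72$.

Lemma 2.2 also gives $\mathbb E\langle S,z_i\rangle^2\le16z_i^TQ^{-1}z_i$, and so $\mathbb E\|S\|_\Omega^2\le1280m$. By Cauchy–Schwarz,

$$\mathbb E\|\Xi\|_\Omega\le\mathbb E\|S\|_\Omega\le72+16 .$$

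Lemma 3.2 and (9) now yield $\lambda\le C\operatorname{Tr}Q$. ∎

### B.4. Proof of Theorem 3.4

We use four known results.

- **Spectral gap** (Andrews & Clutterbuck, 2011). The first two Dirichlet eigenvalues of a convex domain of diameter $D$ differ by at least $3\pi^2/D^2$.
- **Integration** (Applegate & Kannan, 1991; Lovász & Vempala, 2006). Let $F$ be concave and $L$-Lipschitz on a convex body lying between $B_2$ and $RB_2$, with both given by oracles. Then $\int e^F$ can be estimated within $1\pm\eta$, with failure probability $\tau$. The time is polynomial in the dimension, $L$, $R$, $1/\eta$ and $\log(1/\tau)$.
- **Grid sampling** (Applegate & Kannan, 1991). Cut a cube into $n^d$ cells. Suppose their weights are within a constant factor of a log-concave function that varies by at most a constant factor on each cell. The lazy Metropolis walk then reaches total variation error $\tau$ in $\mathrm{poly}(d,n,\log(1/\tau))$ steps.
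- **Borell's lemma.** For log-concave $X$, $\mathbb E\exp(c\|X\|_1/\mathbb E\|X\|_1)\le2$.

**Normalization.** Scale so that $\rho=1$. Then $\Omega$ contains $B_2$ and lies in a slab of half-width one. Hence $\pi^2/4\le\lambda\le\pi^2d^2/4$.

Append the coordinate vectors, scaled to length $1/(2\sqrt d)$, as new shifts with budget $1/2$. This intersects $\Omega$ with the cube in line 1. The new shifts are hidden by independent Laplace noise of total variance 2. By Theorem 1.3, $\lambda$ therefore changes by at most a constant factor.

From now on $\Omega$, $g$, $\lambda$ and $f$ refer to the enlarged list. Thus

$$B_2\subset\Omega\subset dB_2,\qquad\|\nabla\log f\|\le2d,\qquad\int\|x\|^2f\le4\lambda\le10d^2 .$$

**Evaluating $M$.** Fix $R\ge1$ and a small $\eta>0$. Consider $x\in[-R,R]^d$, so that $|\langle x,\xi\rangle|\le L:=Rd^{3/2}$ on $\Omega$.

Let $U_T(\xi)$ be the probability that standard Brownian motion started at $\xi$ stays in $\Omega$ until time $T$. With $\alpha=\int g$, the spectral expansion and the gap bound give

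$$U_T=\alpha e^{-\lambda T/2}(g+r_T),\qquad\|r_T\|_{L^2}\le e^{-T/d^2}\operatorname{vol}(\Omega)^{1/2}/\alpha .$$

Comparison with the free heat kernel at time one gives $\|g\|_\infty\le e^{\lambda/2}$. Hence $\alpha\ge e^{-\lambda/2}$. We can therefore choose $T=\mathrm{poly}(d,R,1/\eta)$ such that

$$\int U_{T'}^2\,e^{\langle x,\xi\rangle}d\xi=(1\pm\eta)\,\alpha^2e^{-\lambda T'}M(x)\qquad\text{for all }T'\ge T/2.\tag{10}$$

Let $\widetilde U(\xi)$ be the probability of being in $\Omega$ at all the times $kT/N$, $0\le k\le N$. Put $\theta=\eta/(d^2T+d+L)$. For a polynomially large $N$, all the Brownian bridges between these times have norm at most $\theta$, with probability at least $1-\eta$.

The bridges are independent of the sampled positions, and $\Omega+\theta B_2\subset(1+\theta)\Omega$. By convexity and Brownian scaling,

$$U_T(\xi)\le\widetilde U(\xi)\le(1-\eta)^{-1}U_{T/(1+\theta)^2}\big(\xi/(1+\theta)\big).$$

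Square these bounds, integrate, and apply (10). This shows that

$$\int\widetilde U^2e^{\langle x,\xi\rangle}d\xi=e^{\pm O(\eta)}\alpha^2e^{-\lambda T}M(x).$$

Up to a factor independent of $x$, the left side equals

$$\int_{\Omega^{2N+1}}\exp\Big(\langle x,\xi_0\rangle-\frac N{2T}\sum_{k=-N}^{N-1}\|\xi_{k+1}-\xi_k\|^2\Big)d\xi_{-N}\cdots d\xi_N .$$

The integration theorem estimates this in polynomial time.

**Sampling.** Grid $[-R,R]^d$ with mesh of order $\eta/d^{3/2}$. Weight each cell by the estimate of $M^{-2}$ at its center. Storing each estimate at its first use is equivalent to drawing all of them in advance. The logarithm of the number of cells is polynomial, so a union bound makes all estimates accurate with probability $1-\tau$ at polynomial cost.

Run the Metropolis walk and output a uniform point of its last cell. Take $\eta=c/d^{3/2}$, and take $R$ large enough that the box has $f$-mass at least $1-\eta$. The unconditional output density $p$ is supported on the box and satisfies

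$$|p-f|\le\frac{f}{4d^{3/2}}+r.\tag{11}$$

Here $r\ge0$ equals $f$ outside the box and has integral $O(\tau)$ inside it.

**Restoring Purity.** Let $\kappa_t(x)=(2t)^{-d}e^{-\|x\|_1/t}$. Set $a=1/d$, $b=Cd^{3/2}$ and $\beta=1/(db^2)$. By Borell's lemma we may choose $C\ge1$ so that $\int e^{2\|x\|_1/b}f\le2$. Line 4 produces the density

$$q=(1-\beta)\,p*\kappa_a+\beta\kappa_b .$$

Let $v=z_i/\epsilon_i$, so that $\|v\|\le1$. Then

$$|\partial_vf|\le2f,\qquad|\partial_v\kappa_a|\le d^{3/2}\kappa_a,\qquad|\partial_v\kappa_b|\le\kappa_b .$$

By (11), $f\le\frac43(p+r)$. Therefore

$$|\partial_v(p*\kappa_a)|\le2f*\kappa_a+d^{3/2}|p-f|*\kappa_a\le3\,p*\kappa_a+4d^{3/2}\,r*\kappa_a .$$

The last term satisfies the pointwise bound

$$\frac{r*\kappa_a}{\kappa_b}\le\Big(\frac ba\Big)^d\int e^{\|y\|_1/b}r(y)\,dy\le\Big(\frac ba\Big)^d\big(2e^{-R/b}+O(\tau)e^{dR/b}\big).$$

Choose first $R$ and then $\log(1/\tau)$ polynomial in $d$, so that $4d^{3/2}\,r*\kappa_a\le\beta\kappa_b$ and $\tau dR^2\le1$. Then $|\partial_vq|\le3q$. Three times a sample from $q$ is therefore a pure DSI noise.

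Finally, (11) gives

$$\int\|x\|^2q\le5\lambda+O(\tau dR^2)+2da^2+2\beta db^2=O(\lambda).$$

By Theorem 1.3, this is $O(\mathrm{OPT})$. ∎

### B.5. Proof of Corollary 3.5

Let $\Xi\sim g^2$ and $\Sigma=J(\Xi)$. The Cramér–Rao inequality gives $z_i^T\Sigma^{-1}z_i\le\operatorname{Var}\langle z_i,\Xi\rangle\le\epsilon_i^2$. Hence $\Gamma\le\operatorname{Tr}\Sigma=4\lambda$.

Conversely, let $\Sigma$ solve (2) and take $\Xi\sim\mathcal N(0,\Sigma^{-1})$. Then $J(\Xi)=\Sigma$, $\mathbb E\|\Xi\|_\Omega\le\sqrt{2\log(2m)}$ and $\rho^2\le\Gamma$. Now apply (9).

For orthogonal shifts, $\Omega$ is a box and $\lambda=\pi^2\Gamma/4$. For prefix sums with a common budget $\epsilon$, Gaussian noise on the binary tree gives $\Gamma=O(m\epsilon^{-2}\log^2m)$. Inequality (12) below gives $\lambda\ge cm\epsilon^{-2}\log^3m$. ∎

## C. Deferred Proofs for Section 4

### C.1. Proof of Theorem 4.1

**Lemma C.1.** *Let $\mathcal M$ be $(\epsilon_{[1:m]},\delta)$-DP on $\{0,\dots,2b\}^m$. For $\eta>0$, draw $a\in\mathbb Z^m$ from $\pi(a)\propto\exp(-\eta\sum_i\epsilon_i|a_i-b|)$. Let $\bar a$ be its coordinatewise clipping to $[0,2b]$. Then $X=\mathcal M(\bar a)-Za$ satisfies (1) with parameters $(1+\eta)\epsilon_i$ and $e^{\eta\epsilon_i}\delta$.*

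*Proof.* Let $\mathbf 1_i$ be the $i$-th unit vector. After reindexing,

$$\Pr(X\pm z_i\in E)=\sum_a\pi(a\pm\mathbf 1_i)\Pr\big(\mathcal M(\overline{a\pm\mathbf 1_i})-Za\in E\big).$$

Clipping maps adjacent histograms to equal or adjacent ones. The sum is therefore at most $e^{\eta\epsilon_i}(e^{\epsilon_i}\Pr(X\in E)+\delta)$. ∎

If $\mathcal M$ has error $\mathcal E$, the triangle inequality gives

$$(\mathbb E\|X\|^2)^{1/2}\le\mathcal E^{1/2}+(\mathbb E\|Z(a-\bar a)\|^2)^{1/2}.$$

Fix $\eta$ so small that all $(1+\eta)\epsilon_i<1$. The last term tends to zero as $b\to\infty$. Theorem 3.3 thus gives $\mathcal E\ge\lambda/(73(1+\eta)^2)$, and we let $\eta\to0$. The upper bounds follow by adding a pure DSI noise to $Za$. ∎

### C.2. Proof of Corollary 4.2

Talagrand (1994) proved that the Brownian sheet $\mathsf W$ satisfies

$$\Pr\Big(\sup_{[0,1]^2}|\mathsf W|\le u\Big)\le\exp\big(-cu^{-2}\log^3(1/u)\big),\qquad0<u\le1/2 .$$

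Let $\Omega_m=\{\xi\in\mathbb R^m:|\sum_{j\le i}\xi_j|<1\text{ for all }i\}$. Up to reversing coordinates and scaling by the budget, this is the score polytope of prefix sums. We first show that, for large $m$,

$$\lambda(\Omega_m)\ge cm\log^3m.\tag{12}$$

Put $T=m^{-1/3}$. Let $P$ be the probability that Brownian motion started at 0 stays in $\Omega_m$ until time $T$. From a maximizer of $g$, the survival probability is at least $e^{-\lambda(\Omega_m)T/2}$. By Anderson's inequality, $P$ is at least as large.

The partial sums of this Brownian motion have the law of $\mathsf W(i,t)$ for $i=1,\dots,m$. Between consecutive integers, the deviation of $\mathsf W$ from its linear interpolation is independent of these values. It exceeds 1 somewhere on $[0,m]\times[0,T]$ with probability at most $Cme^{-1/(8T)}\le1/2$. By scaling,

$$P\le2\Pr\Big(\sup_{[0,m]\times[0,T]}|\mathsf W|\le2\Big)\le2\exp(-cm^{2/3}\log^3m).$$

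Comparing the two bounds on $P$ proves (12).

Now suppose that $\mathcal M$ has mean squared error at most $\mathcal E$ on every input. Set $m=\lfloor n^{1/5}\rfloor$ and $b=\lfloor n/(4m)\rfloor$. Encode a histogram in $\{0,\dots,2b\}^m$ by $m$ blocks of length $4b$. The first half of block $i$ holds $a_i$ in unary, and all other bits are zero.

Average the answers over the second half of each block. This estimates the $m$ prefix sums of $a$ with total squared error at most $n\mathcal E/(2b)\le4m\mathcal E$.

Apply Lemma C.1 with $\eta=1$. The clipping error is $o(1)$ because $\epsilon b\ge n^{3/10}/8$. For large $n$ we also have $e^\epsilon\delta\le2\epsilon/(10m^2)$. Theorem 3.3 and (12) give

$$8m\mathcal E+o(1)\ge cm\epsilon^{-2}\log^3m,$$

which proves the claim. ∎

### C.3. Proof of Corollary 4.3

Choose the linear image $L$ so that the uniform law on its polar $K$ has covariance $\sigma^2I$. The slicing theorem (Klartag & Lehec, 2025) states that $\sigma\le C\operatorname{vol}(K)^{1/d}$.

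Let $X$ have density proportional to $e^{-\|x\|_K}$. Its covariance is $Q=(d+1)(d+2)\sigma^2I$, and every Gaussian smoothing of $X$ has its score in $L$. Lemma 3.2 gives a vector $\Xi\in16L$ with $J(\Xi)\preceq Q$. Therefore

$$\lambda(L)\le64\operatorname{Tr}Q\le Cd^3\operatorname{vol}(K)^{2/d}.$$

The Blaschke–Santaló inequality gives $(\operatorname{vol}K\cdot\operatorname{vol}L)^{2/d}\le C/d^2$, which completes the proof. ∎
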